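\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{mid}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\\}

\begin{document}
\begin{frontmatter}

\title{Projection onto simplicial cones in polylogarithmically many Picard steps for random test problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Methods for projecting onto a simplicial cone $A\R^m_+$ are often tested on problems in which the solution of the associated nonsmooth equation is drawn uniformly from a cube $[-M,M]^m$. We prove that, for every nonsingular $A$, a Picard method based on a periodic smoothing of the equation solves such a problem exactly, with probability at least $1-\delta$, using a number of linear systems that is polynomial in $\log(m/\delta)$. The bound does not depend on $A$. The method must be given $M$, arithmetic is assumed exact, and the degree of the polynomial is large. The same bound holds for finding the optimal partition of a linear program with an arbitrary constraint matrix of full row rank and a primal-dual solution drawn in the same way.
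\end{abstract}

\end{frontmatter}

\section{Introduction}

Projection onto a simplicial cone $K=A\R^m_+$ is the geometric form of nonnegative least squares, of strictly convex quadratic programming over the orthant and of the symmetric positive definite linear complementarity problem (see e.g. \cite{Murty,MurtyFathi}). It is also a basic example of an absolute value equation (see e.g. \cite{Hladik}).

There is a wide gap between the proved and the observed cost of this problem. Barrios, Ferreira and N\'emeth \cite{BFN} gave a Picard iteration, of the modulus type introduced in \cite{Bokhoven}, that converges for every cone. Its proved rate tends to one as $A$ becomes ill conditioned. The semi-smooth Newton method is shown in \cite{FN} to converge when $A$ is close to orthogonal. Interior point methods are much less sensitive to conditioning, but the standard bound is $O(\sqrt m)$ linear systems for each halving of the duality gap \cite{KMY}. A power of the dimension also remains in their classical probabilistic analyses, where the matrix itself is random \cite{AJPY,DST,Ye}. In experiments, however, iteration counts grow very slowly with $m$ \cite{BFN,ENN}. The test problems of \cite{BFN}, like those of \cite{Mangasarian}, are made by drawing the solution uniformly from a cube $[-M,M]^m$ and computing the right-hand side from it.

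In this paper we show that the randomness of the solution is by itself enough to remove both the condition number and the power of the dimension. For \emph{every} nonsingular $A$, a Picard method that is given $M$ solves these test problems exactly, with probability at least $1-\delta$, using $\log^{O(1)}(2m/\delta)$ linear systems. Only $O(\log(2m/\delta))$ different matrices occur. The signs of the solution may be arbitrary, and its magnitudes may have any independent symmetric unimodal densities on $[0,M]$. Because the bound is uniform in $A$, it passes to linear programs generated in the same way. To our knowledge, no bound smaller than a power of $m$ was known for either problem with an arbitrary matrix. The result is asymptotic: we assume exact real arithmetic, and the exponent of the logarithm is very large.

The method smooths the absolute value and lets the smoothing tend to zero, as in \cite{ChenMangasarian}. The errors of the usual smoothings all have one sign, so an unfavourable matrix can add them up in a single coordinate. On $[-M,M]$ the absolute value agrees with a periodic triangle wave, and we smooth this wave instead. Its concave corners produce errors of the opposite sign. The central step of the proof turns this balance into an exact symmetry, to which concentration of measure applies. We also borrow Lindeberg's device of replacing one random variable at a time, a counting argument of Peierls type, and the self-concordance inequalities of \cite{NN}. Reducing a smoothing parameter by a constant factor and then recentering by an inner iteration is also the scheme of \cite{MM}.

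The paper is arranged as follows. Section~\ref{sec:pre} states the problem and the general tools. Section~\ref{sec:smooth} introduces the smoothed equation and Section~\ref{sec:sym} symmetrizes it. Section~\ref{sec:path} proves that its solution is stable in every coordinate when the smoothing parameter is halved. Section~\ref{sec:picard} contains the method and the main theorems. Section~\ref{sec:comp} compares them with earlier bounds, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:pre}

We use the canonical scalar product of $\R^m$ and its norm. The positive and negative parts of $x\in\R^m$ are $x^+$ and $x^-$, so that $x=x^+-x^-$. The restriction of $x$ to a set $S$ of indices is $x_S$. Scalar functions act on vectors componentwise, $\med$ is the median of three numbers, and logarithms are natural. All constants implied by $O(\cdot)$ are absolute.

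Let $A\in\R^{m\times m}$ be nonsingular, let $K=A\R^m_+$ and $z\in\R^m$, and put $Q=A^\top A$ and $b=A^\top z$. By \cite[Lemma~3]{BFN}, computing the projection $P_K(z)$ amounts to the following problem.

\begin{problem}[{\bf nonsmooth equation}]\label{prob:ne}
Find the unique solution $u$ of
\begin{equation}\label{eq:ne}
(Q-I)x^++x=b.
\end{equation}
It satisfies $Qu^+-b=u^-$ and $P_K(z)=Au^+$.
\end{problem}

We study the following random version.

\begin{problem}[{\bf random test problem}]\label{prob:rt}
Fix $A$, a number $M>0$ and a set $J\subset\{1,\dots,m\}$. Let $a_1,\dots,a_m$ be independent. Suppose that each has a density on $[0,M]$ that is symmetric about $M/2$ and nondecreasing on $[0,M/2]$. Put $u_j=a_j$ for $j\in J$ and $u_j=-a_j$ otherwise, and define $z$ so that $u$ solves \eqref{eq:ne}. Given $A$, $z$ and $M$, find $u$.
\end{problem}

\begin{remark}
Neither $J$ nor the densities are given. Conditioning on the signs shows that Problem~\ref{prob:rt} includes the case where $u$ is uniform on $[-M,M]^m$. Since \eqref{eq:ne} is positively homogeneous, we multiply $z$ by $\pi/M$ and assume from now on that $M=\pi$.
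\end{remark}

Fix $0<\delta<1$. Throughout the paper,
\[
L \text{ is the least even integer with } L\ge\max\{L_0,\log(m/\delta)\},\qquad H:=L^7.
\]
Here $L_0$ is an absolute constant, so large that the finitely many inequalities of the kind $O(L^6)\le H/2$ used below hold for all $L\ge L_0$. Note that $m\le e^L$ and $e^{-L}\le\delta$.

We use two standard facts \cite{OR}. First, a continuous map $F:\R^m\to\R^m$ with $\lng F(x)-F(y),x-y\rng\ge c\|x-y\|^2$ for some $c>0$ has exactly one zero. Such a map is called strongly monotone. Second, by Banach's theorem, a contraction with factor $\alpha<1$ has a unique fixed point, and each Picard step multiplies the distance to it by at most $\alpha$. We also need a concentration inequality.

\begin{lemma}\label{l:conc}
Let $g_1,\dots,g_k$ be independent, and let each $g_j$ have a positive density $n_j$ on a bounded interval, with $\int 1/n_j\le c$. If $F$ is Lipschitz with constant $\sigma$, then
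\[
\Pr\left[(F(g)-\E F(g))^2>2c\sigma^2t\right]\le 2e^{-t},\qquad t>0.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a Lipschitz function of $g_j$ with oscillation $\Delta$. The Cauchy--Schwarz inequality gives $\Delta^2\le c\,\E\varphi'^2$. With $\bar\varphi$ an independent copy of $\varphi$, the inequality $\log s\le s-1$ gives
\[
\E\left[\varphi^2\log\frac{\varphi^2}{\E\varphi^2}\right]
\le\frac{\operatorname{Var}(\varphi^2)}{\E\varphi^2}
=\frac{\E[(\varphi-\bar\varphi)^2(\varphi+\bar\varphi)^2]}{2\,\E\varphi^2}
\le2\Delta^2\le2c\,\E\varphi'^2 .
\]
This logarithmic Sobolev inequality passes to the product measure with the same constant, and Herbst's argument yields the stated bound \cite[Section~5.1]{Ledoux}.
\end{proof}

\section{A periodic smoothing of the nonsmooth equation}\label{sec:smooth}

For $0<\mu\le1$ and $t\in\R$ define
\[
\rho_\mu(t):=\sqrt{\sin^2t+\mu^2\cos^2t},\qquad
\gamma_\mu(t):=\int_t^{\pi/2}\frac{\mu\,ds}{\rho_\mu(s)^2}.
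\]

\begin{lemma}\label{l:gamma}
The function $\gamma_\mu$ is decreasing, and the following hold.
\begin{enumerate}
\item $\max\{\mu,|\sin t|\}\le\rho_\mu(t)\le1$, and $\rho_\mu$ is $1$-Lipschitz.
\item $\gamma_\mu(t)=\arctan(\mu\cot t)$ on $(0,\pi)$. Moreover, $\gamma_\mu(\pi-t)=-\gamma_\mu(t)$ and $\gamma_\mu(-t)=\pi-\gamma_\mu(t)$ on $\R$.
\item $\rho_\mu(\gamma_\mu(t))=\mu/\rho_\mu(t)$ and $\gamma_\mu(\gamma_\mu(t))=t$.
\item If $\nu\le1$ and $\mu/2\le\nu\le2\mu$, then $\rho_\mu/2\le\rho_\nu\le2\rho_\mu$ and $|\gamma_\nu-\gamma_\mu|\le\mu/\rho_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\rho_\mu(t)$ is the norm of $(\sin t,\mu\cos t)$, a curve of speed at most one. This gives (i). The formula in (ii) follows by differentiation and implies $\gamma_\mu(0)=\pi/2$. The two symmetries follow because $\rho_\mu$ is even about $\pi/2$ and about $0$. Together they give $\gamma_\mu(t+\pi)=\gamma_\mu(t)-\pi$. Hence
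\[
\cos\gamma_\mu(t)=\frac{\sin t}{\rho_\mu(t)},\qquad \sin\gamma_\mu(t)=\frac{\mu\cos t}{\rho_\mu(t)},\qquad t\in\R,
\]
which proves the first identity in (iii). Consequently $\gamma_\mu\circ\gamma_\mu$ has derivative one, and it fixes $\pi/2$. The first part of (iv) is immediate. The second follows by integrating $|\partial\gamma_\nu/\partial\nu|=|\sin t\cos t|/\rho_\nu^2\le1/\rho_\nu$.
\end{proof}

The \emph{smoothed equation} is
\begin{equation}\label{eq:se}
Qp-b=\gamma_\mu(p).
\end{equation}
By strong monotonicity it has a unique solution $p=p(\mu)$. We put $q=\gamma_\mu(p)$, so that $q-u^-=Q(p-u^+)$.

\begin{remark}
In terms of $x=p-q$, equation \eqref{eq:se} reads
\[
(Q+I)x+(Q-I)\arccos\left(\frac{1-\mu}{1+\mu}\cos x\right)=2b.
\]
This is the absolute value equation of \cite{BFN}, with $|x|$ replaced by a smoothed triangle wave. For $\mu=1$ it is linear.
\end{remark}

We measure the errors in local units. Define
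\begin{equation}\label{eq:units}
r_j:=\rho_\mu(p_j),\qquad e_j:=\frac{p_j-u_j^+}{r_j},\qquad f_j:=\frac{q_j-u_j^-}{\mu/r_j},
\end{equation}
and
\[
R:=\diag(r),\qquad G:=\left(I+RQR/\mu\right)^{-1},\qquad Z_{ij}:=G_{ij}^2 .
\]
The matrix $G$ is symmetric with eigenvalues in $(0,1)$, so the row sums of $Z$ are at most one.

\begin{remark}\label{r:dual}
Replace $K$ by its dual cone and $u$ by $-u$. This gives another instance of Problem~\ref{prob:rt}, with $Q^{-1}$ in place of $Q$. By Lemma~\ref{l:gamma}(iii), it interchanges $p$ with $q$, $r_j$ with $\mu/r_j$, $e$ with $f$, and $G$ with $I-G=(I+\mu R^{-1}Q^{-1}R^{-1})^{-1}$.
\end{remark}

The vector $p-u^+$ minimizes the convex function
\[
\Phi(x):=\tfrac12\lng x,Qx\rng+\sum_j\phi_j(x_j),\qquad
\phi_j(t):=\int_0^t\left(u_j^--\gamma_\mu(u_j^++s)\right)ds .
\]

\begin{lemma}\label{l:phi}
For all $t\in\R$ and $v\in\R^m$,
\begin{equation}\label{eq:phi}
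\mu t^2/4-\mu\left(4+\log(1/\mu)\right)\le\phi_j(t)\le t^2/\mu+2\mu,
\end{equation}
\begin{equation}\label{eq:sc}
\lng v,G^{-1}v\rng^{1/2}\le1+\frac2\mu\left(\Phi(p-u^+-Rv)-\min\Phi\right).
\end{equation}
\end{lemma}

\begin{proof}
We have $\phi_j(0)=0$, $|\phi_j'(0)|\le\pi/2$ and $\mu\le\phi_j''\le1/\mu$. This gives the upper bound in \eqref{eq:phi}. The minimizer of $\phi_j$ is $t_0=\pi/2-a_j$ if $j\in J$, and $t_0=\gamma_\mu(a_j)$ otherwise. In both cases $|t_0|\le\pi/2$ and, by Lemma~\ref{l:gamma}(ii) and (iii),
\[
-\phi_j(t_0)=\int_{a_j}^{\pi/2}\gamma_\mu(s)\,ds\le\int_0^{\pi/2}\min\left\{\frac\pi2,\frac\mu s\right\}ds\le\mu\left(2+\log(1/\mu)\right).
\]
The lower bound follows from $\phi_j(t)\ge\phi_j(t_0)+\mu(t-t_0)^2/2$ and $(t-t_0)^2\ge t^2/2-t_0^2$.

Let $\omega(s)=s-\log(1+s)$. Since $\rho_\mu(p_j+s)\le r_j+|s|$, integrating twice gives
\[
\frac{\Phi(p-u^+-Rv)-\min\Phi}{\mu}\ge\frac{\lng Rv,QRv\rng}{2\mu}+\sum_j\omega(|v_j|).
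\]
The function $\omega(s)/s^2$ is decreasing and at most $1/2$. So the right-hand side is at least $\omega(\lng v,G^{-1}v\rng^{1/2})$. Now \eqref{eq:sc} follows from $s\le1+2\omega(s)$.
\end{proof}

\section{Symmetrization of the smoothed equation}\label{sec:sym}

We first show that the law of the solution of a monotone system depends on its random nonlinearities only through their laws at single points.

\begin{lemma}\label{l:marg}
Let $N\in\R^{m\times m}$ satisfy $\lng Y,NY\rng>0$ for $Y\ne0$. Let $h_1,\dots,h_m$ be independent random continuous nonincreasing functions on $\R$. The law of the unique solution $Y$ of
\begin{equation}\label{eq:sys}
(NY)_j=h_j(Y_j),\qquad j=1,\dots,m,
\end{equation}
is determined by $N$ and by the laws of the individual variables $h_j(y)$, where $1\le j\le m$ and $y\in\R$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from strong monotonicity. It suffices to replace one function $h_j$ at a time, conditioning on the others. For $y\in\R$, let $Y(y)$ be the unique vector whose $j$th coordinate is $y$ and which satisfies the other $m-1$ equations. Put $\xi(y)=(NY(y))_j$. Neither $Y(\cdot)$ nor $\xi$ depends on $h_j$. Since the other $h_i$ are nonincreasing,
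\[
(\xi(y)-\xi(y'))(y-y')\ge\lng Y(y)-Y(y'),N(Y(y)-Y(y'))\rng .
\]
Hence $\xi$ is strictly increasing and $Y(\cdot)$ is Lipschitz. The solution of \eqref{eq:sys} is $Y(y^*)$, where $y^*$ is the zero of the strictly increasing function $\xi-h_j$. Therefore $\Pr[y^*\le y]=\Pr[h_j(y)\le\xi(y)]$, which depends only on the law of $h_j(y)$.
\end{proof}

This freedom lets us replace the random translates of $\gamma_\mu$ by a family that is odd in a symmetric noise variable.

\begin{lemma}\label{l:odd}
Let $a$ be uniform on $[\pi/2-w,\pi/2+w]$, where $0<w\le\pi/2$. There are random variables $d\in(0,1)$ and $g$, and a function $h(y;d,g)$, with the following properties.
\begin{enumerate}
\item $h$ is continuous and nonincreasing in $y$. For each $y$ it has the law of $\gamma_\mu(y)-a$.
\item $h(-y;d,-g)=-h(y;d,g)$.
\item $\left(h(y;d,g)-h(y';d,g')\right)(y-y')\le503\,\mu\,(g-g')^2$.
\item The density of $d$ is at most $2$. Given $d$, the variable $g$ has an even positive density $n$ on a bounded interval, with $\int1/n\le\log(1/d)$.
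\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)$ be uniform on the triangle $\alpha,\beta>0$, $\alpha+\beta<1$, and put
\[
\lambda=\alpha+\beta,\qquad d=2\min\{\alpha,\beta\},\qquad g=\sgn(\alpha-\beta)\,(\sqrt\lambda-\sqrt d).
\]
The pair $(d,g)$ determines $(\alpha,\beta)$. The pair $(d,\lambda)$ is uniform on $0<d<\lambda<1$, and the sign of $g$ is symmetric and independent of it. Thus $d$ has density $2(1-d)$, and $n(g)=(\sqrt d+|g|)/(1-d)$ for $|g|<1-\sqrt d$. This proves (iv). Note also that $\lambda$ has density $2\lambda$, and that $\alpha/\lambda$ is uniform on $(0,1)$ and independent of $\lambda$.

For $s\in\R$ let
\[
\ell(s)=\med\{-d/4,\ \alpha-\lambda s,\ d/4\},\qquad F_s(x)=\Pr[\ell(s)\le x].
\]
The density of $\alpha-\lambda s$ is at most $\E(1/\lambda)=2$, and that of $d/4$ is at most $8$. So $F_s$ is $10$-Lipschitz. If $s'<s$ and $\ell(s)\le x<\ell(s')$, then $\alpha/\lambda\in(s'+x/\lambda,\,s+x/\lambda]$. Hence
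\begin{equation}\label{eq:flux}
0\le F_s(x)-F_{s'}(x)\le s-s'.
\end{equation}
Define
\[
s(y)=\frac12+\frac{\pi/2-\gamma_\mu(y)}{2w},\qquad
h(y;d,g)=2w\left(F_{s(y)}\big(\ell(s(y))\big)-s(y)\right).
\]
The function $s(y)$ increases and $\ell$ does not, so \eqref{eq:flux} shows that $h$ is continuous and nonincreasing in $y$. Since $F_s(\ell(s))$ is uniform on $[0,1]$, we obtain (i). Changing the sign of $g$ interchanges $\alpha$ and $\beta$, and so replaces $\ell(s)$ by $-\ell(1-s)$. Consequently $F_{1-s}(-x)=1-F_s(x)$. Together with $s(-y)=1-s(y)$, this proves (ii).

For (iii), fix $d$ and regard $\ell$ as a locally Lipschitz function of $(y,g)$. Suppose that $|\ell|<d/4$ and $g>0$. Then $\ell=\lambda(1-s)-d/2$ and $1/4<s<1$. Therefore
\[
\partial_s\ell=-\lambda,\qquad |\partial_g\ell|=2\sqrt\lambda\,(1-s)\le8\sqrt\lambda\,s(1-s).
\]
By symmetry, $\partial_s\ell=-\lambda$ and $|\partial_g\ell|\le8\sqrt\lambda\,s(1-s)$ also hold when $|\ell|<d/4$ and $g<0$. For $0<s<1$, Lemma~\ref{l:gamma} gives
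\[
\frac{ds}{dy}=\frac{\rho_\mu(\gamma_\mu(y))^2}{2w\mu}\ge\frac{\cos^2(w(2s-1))}{\pi\mu}\ge\frac{\sin^2(\pi s)}{\pi\mu}\ge\frac{s^2(1-s)^2}{\mu}.
\]
Both derivatives of $\ell$ vanish almost everywhere on the set $|\ell|=d/4$. Thus $(\partial_g\ell)^2\le-64\mu\,\partial_y\ell$ almost everywhere. For any increments $\Delta y$ and $\Delta g$, this implies
\[
(\partial_y\ell\,\Delta y+\partial_g\ell\,\Delta g)\,\Delta y\le16\mu(\Delta g)^2 .
\]
Integration gives $\Delta\ell\,\Delta y\le16\mu(\Delta g)^2$ along almost every segment, and then along every segment by continuity. Finally, if $\Delta y>0$, then \eqref{eq:flux} and the Lipschitz bound for $F_s$ give $\Delta h\le20w(\Delta\ell)^+$. As $320w\le160\pi<503$, we obtain (iii).
\end{proof}

For a set $S$ of indices and $\tau>0$, let $x^{S,\tau}$ be the minimizer, and $V_S(\tau)$ the minimum, of
\[
\tfrac12\lng x,Qx\rng+\sum_{j\notin S}\phi_j(x_j)+\tfrac\tau2\|x_S\|^2 .
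\]
The next lemma says that, whatever the matrix, the smoothing errors made outside $S$ do not accumulate on $S$.

\begin{lemma}\label{l:probe}
For every $S$, $\tau>0$ and $t>0$,
\[
\Pr\left[\tau\|x^{S,\tau}_S\|^2>1006\,\mu\,|S|\,t^2\right]\le4me^{-t}.
\]
\end{lemma}

\begin{proof}
Each density in Problem~\ref{prob:rt} is a mixture of uniform densities on intervals centred at $\pi/2$. So we may assume that each $a_j$ is uniform on such an interval.

For $x\in\R^m$ put $(X_j,Y_j)=(x_j,(Qx)_j)$ if $j\in J$, and $(X_j,Y_j)=((Qx)_j,x_j)$ otherwise. Then $\lng X,Y\rng=\lng x,Qx\rng$. Hence $x\mapsto Y$ is a linear bijection, and $X=NY$ for a matrix $N$ as in Lemma~\ref{l:marg}. Since $\gamma_\mu$ is its own inverse, the optimality conditions for $x^{S,\tau}$ are
\[
X_j=\gamma_\mu(Y_j)-a_j\quad(j\notin S),\qquad (Qx)_j=-\tau x_j\quad(j\in S).
\]
This system has the form \eqref{eq:sys}. By Lemmas~\ref{l:marg} and \ref{l:odd}(i), the law of its solution is unchanged if the first group of equations is replaced by $X_j=h_j(Y_j;d_j,g_j)$, with independent pairs $(d_j,g_j)$.

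Condition on all $d_j$, and write $x(g)$ for the new solution. By uniqueness and Lemma~\ref{l:odd}(ii), $x(-g)=-x(g)$. So $x(g)$ has conditional mean zero. For two noise vectors $g$ and $g'$, Lemma~\ref{l:odd}(iii) gives
\[
0\le\lng X-X',Y-Y'\rng\le503\,\mu\|g-g'\|^2-\tau\|x_S(g)-x_S(g')\|^2 .
\]
Thus $\sqrt\tau\,x_j(g)$ is Lipschitz with constant $\sqrt{503\mu}$ for each $j\in S$. Outside an event of probability $2me^{-t}$, all $d_j$ are at least $e^{-t}$. In that case apply Lemma~\ref{l:conc}, with $c=t$, to each $j\in S$.
\end{proof}

\section{Stability of the smoothed solution}\label{sec:path}

In this section $2^{-10L}\le\mu\le1$. Our aim is to show that halving $\mu$ changes each $r_j$ by at most a polylogarithmic factor. We prove two lemmas for a single $\mu$ and then combine them deterministically.

\subsection{Errors on small sets of coordinates}

\begin{lemma}\label{l:local}
With probability at least $1-2e^{-2L}$, for every $S$ with $1\le|S|\le L$ there are $v,y\in\R^m$ such that
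\begin{enumerate}
\item $\lng v,G^{-1}v\rng\le H^2$ and $\lng y,(I-G)^{-1}y\rng\le H^2$;
\item $\|v_S-e_S\|\le H^{-2}$ and $\|y_S-f_S\|\le H^{-2}$;
\item $\max\{v_i^2,y_i^2\}\le H^8\sum_{j\in S}Z_{ij}$ for $i\notin S$.
\end{enumerate}
On this event $\|v\|,\|y\|\le H$ and $\|e_S\|,\|f_S\|\le2H$, and for every $j$,
\begin{equation}\label{eq:sin}
\sin u_j^+\le3Hr_j,\qquad \sin u_j^-\le3H\mu/r_j .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:probe} with $t=2L^2$ to the at most $m^L\le e^{L^2}$ sets $S$ and to $\tau=2^i\mu$, $-1\le i\le30L$. With probability at least $1-e^{-2L}$ we have $\tau\|x^{S,\tau}_S\|^2=O(L^5)\mu$ in all these cases. Then
\[
V_S(2\tau)\le V_S(\tau)+\tfrac\tau2\|x_S^{S,\tau}\|^2\le V_S(\tau)+O(L^5)\mu .
\]
Let $\tau^*=2^{30L}\mu\ge2/\mu$ and $x=x^{S,\tau^*}$. Sum the last inequality over $i$, and use \eqref{eq:phi} at both ends:
\[
\Phi(x)\le V_S(\tau^*)+2L\mu\le V_S(\mu/2)+O(L^6)\mu\le\min\Phi+O(L^6)\mu .
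\]
By \eqref{eq:sc}, the vector $v^0=e-R^{-1}x$ satisfies $\lng v^0,G^{-1}v^0\rng\le H^2/4$. Since $r_j\ge\mu$, it also satisfies
\[
\|v^0_S-e_S\|^2\le\mu^{-2}\|x_S\|^2\le O(L^5)\,2^{-10L}\le H^{-6}.
\]
Let $v$ minimize $\lng v,G^{-1}v\rng+H^6\|v_S-e_S\|^2$. Comparison with $v^0$ shows that the minimum is at most $H^2$. This gives (i) and (ii) for $v$. By stationarity, $G^{-1}v$ vanishes outside $S$ and equals $H^6(e_S-v_S)$ on $S$. Its norm is therefore at most $H^4$, and (iii) for $v$ follows from the Cauchy--Schwarz inequality.

Remark~\ref{r:dual} provides $y$, with the same failure probability. The bounds on the norms follow from (i) and (ii). Finally, $\sin u_j^+\le|\sin p_j|+|e_j|r_j\le3Hr_j$, and the second inequality in \eqref{eq:sin} is dual to this one.
\end{proof}

\subsection{Nearly degenerate coordinates}

Call an index $j$ \emph{degenerate at $\mu$} if
\[
\sin u_j^+\le H^{-43}r_j\qquad\text{and}\qquad \sin u_j^-\le H^{-43}\mu/r_j .
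\]
By \eqref{eq:sin}, the scale $r_j$ can change by a very large factor only at such indices. We show that they do not form large, strongly coupled groups.

A \emph{chain} is a sequence $\mathbf j=(j_1,\dots,j_L)$ of distinct indices. It is \emph{degenerate at $\mu$} if at least $L/2$ of its entries are. For a symmetric matrix $X$ with nonnegative entries put
\[
W_X(\mathbf j):=\prod_{l=2}^L\ \sum_{k<l}X_{j_kj_l}.
\]
Suppose that the row sums of $X$ are at most $\sigma$, where $\sigma\ge1$. Summing over $j_L,\dots,j_1$ in turn gives
\begin{equation}\label{eq:total}
\sum_{\mathbf j}W_X(\mathbf j)\le m(\sigma L)^L\le(3\sigma L)^L .
\end{equation}

\begin{lemma}\label{l:chains}
With probability at least $1-e^{-2L}$, the sum of $W_Z(\mathbf j)$ over the chains that are degenerate at $\mu$ is at most $H^{-20L}$.
\end{lemma}

\begin{proof}
Let $E$ be a set of $L/2$ indices, and suppose that all of them are degenerate. For each $j\in E$, multiply the distance from $a_j$ to the nearer of $0$ and $\pi$ by $H^{42}$. This gives a new vector $\bar a$. Bars will denote the quantities belonging to $\bar a$, with the same $A$, $J$ and $\mu$. The original distance is at most $(\pi/2)\sin a_j$, so $\bar a_j$ lies in the same half of $[0,\pi]$ as $a_j$. With $\varepsilon=2/H$ we have
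\[
|\bar u_j^+-u_j^+|\le\varepsilon r_j,\qquad |\bar u_j^--u_j^-|\le\varepsilon\mu/r_j .
\]

We first compare $\bar r$ with $r$. Let $x=p+\bar u^+-u^+$. The residual
\[
\xi:=Qx-\bar b-\gamma_\mu(x)=\gamma_\mu(p)-\gamma_\mu(x)+\bar u^--u^-
\]
vanishes outside $E$ and satisfies $|\xi_j|\le3\varepsilon\mu/r_j$. Moreover,
\[
Q(\bar p-x)+\gamma_\mu(x)-\gamma_\mu(\bar p)=-\xi .
\]
Take the scalar product with $\bar p-x$, and put $\zeta_j=(\bar p_j-x_j)/\rho_\mu(x_j)$. Since $\rho_\mu$ is $1$-Lipschitz, we get
\[
\frac{\|\zeta\|^2}{1+\|\zeta\|}\le\sum_j\frac{\zeta_j^2}{1+|\zeta_j|}\le\frac{\lng\gamma_\mu(x)-\gamma_\mu(\bar p),\bar p-x\rng}{\mu}\le4\varepsilon\sqrt L\,\|\zeta\| .
\]
Hence $\|\zeta\|=O(\sqrt L/H)$, and so $\sum_j(\bar r_j/r_j-1)^2=O(L/H^2)$. Put $C=\bar RR^{-1}$ and $\Delta=C^2-I$. Then $\sum_j\Delta_{jj}^2\le1/16$.

We next compare the couplings. We have
\[
G=C(\bar G^{-1}+\Delta)^{-1}C=C\sum_{k\ge0}(-\bar G\Delta)^k\bar G\,C .
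\]
The Cauchy--Schwarz inequality over the $k$ intermediate indices gives
\[
\left|\left((\bar G\Delta)^k\bar G\right)_{ij}\right|\le4^{-k}\left(\bar Z^{k+1}\right)_{ij}^{1/2}.
\]
A second application, over $k$, together with $C_{jj}^2\le5/4$, yields
\[
Z_{ij}\le\bar\Omega_{ij},\qquad\text{where}\quad\Omega:=2\sum_{k\ge0}2^{-k}Z^{k+1}.
\]
The matrix $\Omega$ is a function of $a$ that does not involve $E$. Its row sums are at most $4$.

The map $a\mapsto\bar a$ is injective and has Jacobian $H^{21L}$. The joint density at $\bar a$ is at least the joint density at $a$. Thus, for every chain $\mathbf j$, a change of variables gives
\[
\E\left[W_Z(\mathbf j)\,\mathbf 1_{\{\text{all }j\in E\text{ are degenerate}\}}\right]\le H^{-21L}\,\E\,W_\Omega(\mathbf j).
\]
Sum over the at most $2^L$ sets $E$ contained in $\mathbf j$, and then over $\mathbf j$. By \eqref{eq:total}, the sum in the statement has expectation at most $(24L)^LH^{-21L}$. Markov's inequality bounds the failure probability by $(24L/H)^L\le e^{-2L}$.
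\end{proof}

\subsection{Halving the smoothing parameter}

Let $\mu_k=2^{-k}$. Let $\mathcal G$ be the event that the conclusions of Lemmas~\ref{l:local} and \ref{l:chains} hold at $\mu_0,\dots,\mu_{10L}$ and that $\sin a_j\ge e^{-3L}$ for all $j$. For each $j$ the last condition fails with probability at most $e^{-3L}$, since the uniform density is the worst case. Therefore
\begin{equation}\label{eq:prob}
\Pr[\mathcal G]\ge1-(30L+4)e^{-2L}\ge1-\delta .
\end{equation}

\begin{theorem}\label{th:stab}
On the event $\mathcal G$,
\[
H^{-48}\le\frac{r_j(\mu_k)}{r_j(\mu_{k-1})}\le H^{48},\qquad j=1,\dots,m,\quad k=1,\dots,10L.
\]
\end{theorem}

\begin{proof}
Let $\mu$ and $\mu'$ be two consecutive parameters, in either order. Primes denote the quantities at $\mu'$. Put $\theta_j=r_j'/r_j$, and let the maximum $\Theta$ of these ratios be attained at $j_1$. Suppose that $\Theta>H^{48}$, and define
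\[
T=\{j:\ \theta_j\ge\Theta/H^3\}.
\]
Thus $\theta_j>H^{45}$ on $T$.

\emph{Step 1: every $j\in T$ is degenerate at $\mu$ or at $\mu'$.} If $j\in J$, then $u_j^-=0$, and \eqref{eq:sin} at $\mu$ gives $\sin u_j^+\le3Hr_j'/\theta_j$. So $j$ is degenerate at $\mu'$. If $j\notin J$, then $u_j^+=0$, and \eqref{eq:sin} at $\mu'$ gives $\sin u_j^-\le6H\mu/(\theta_jr_j)$. So $j$ is degenerate at $\mu$.

\emph{Step 2: $e_j'f_j\ge1/4$ for $j\in T$.} Let $\tilde q=\gamma_\mu(p_j')$. Since $\gamma_\mu$ decreases, the numbers
\[
\xi=(p_j'-p_j)/r_j',\qquad \eta=(q_j-\tilde q)\,r_j/\mu
\]
have the same sign. By Lemma~\ref{l:gamma},
\[
|\xi|\ge\frac{\rho_\mu(p_j')-r_j}{r_j'}\ge\frac12-\frac1{\theta_j},\qquad
|\eta|\ge\frac{r_j}{\mu}\left(\rho_\mu(q_j)-\rho_\mu(\tilde q)\right)\ge1-\frac2{\theta_j}.
\]
Moreover, $|e_j'-\xi|=|e_j|/\theta_j\le2H/\theta_j$. Lemma~\ref{l:gamma}(iv) gives $|\tilde q-u_j^-|\le(1+|f_j'|)\mu'/r_j'$, and so $|f_j-\eta|\le6H/\theta_j$. The claim follows.

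\emph{Step 3: small subsets of $T$ containing $j_1$ are coupled to the rest of $T$.} Let $j_1\in S\subset T$ and $|S|<L$. Take the vector $v$ of Lemma~\ref{l:local} at $\mu'$, and the vector $y$ of that lemma at $\mu$. By item (i),
\[
\Big|\sum_i\theta_iv_iy_i\Big|=|\lng R'v,R^{-1}y\rng|
\le\lng R'v,QR'v\rng^{1/2}\lng R^{-1}y,Q^{-1}R^{-1}y\rng^{1/2}\le2H^2 .
\]
By Step 2 and item (ii), the indices in $S$ contribute at least $\Theta/4-3\Theta/H$ to this sum. The indices outside $T$ contribute at most $\Theta H^{-3}\|v\|\|y\|\le\Theta/H$ in absolute value. Therefore
\[
\sum_{i\in T\setminus S}|v_iy_i|\ge\frac14-\frac4H-\frac{2H^2}{\Theta}\ge\frac18 .
\]
Item (iii) now gives
\begin{equation}\label{eq:grow}
\sum_{i\in T\setminus S}\Big(\sum_{j\in S}Z_{ij}\Big)^{1/2}\Big(\sum_{j\in S}Z'_{ij}\Big)^{1/2}\ge\frac1{8H^8}\ge H^{-9}.
\end{equation}

\emph{Step 4: counting.} Let $\Sigma$ be the sum of $\sqrt{W_Z(\mathbf j)W_{Z'}(\mathbf j)}$ over the chains in $T$ that start at $j_1$. Applying \eqref{eq:grow} $L-1$ times gives $\Sigma\ge H^{-9L}$. By Step 1, each of these chains is degenerate at $\mu$ or at $\mu'$. Apply the Cauchy--Schwarz inequality to each of the two classes, and use Lemma~\ref{l:chains} and \eqref{eq:total}. This gives
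\[
\Sigma\le2\sqrt{H^{-20L}(3L)^L}<H^{-9L},
\]
a contradiction.
\end{proof}

\section{Picard's method}\label{sec:picard}

\subsection{Picard's method for solving Problem~\ref{prob:rt}}

Put $\Lambda=H^{100}$. The method starts from $x^0=p(1)$, the solution of
\begin{equation}\label{eq:start}
(Q+I)x^0=b+\tfrac\pi2(1,\dots,1)^\top .
\end{equation}
For $k=1,\dots,10L$, write $\nu=\mu_k$ and $\hat x=x^{k-1}$, and define
\[
D_j=\frac{\Lambda\nu}{\rho_\nu(\hat x_j)^2},\qquad
\Gamma_j(t)=\gamma_\nu(\hat x_j)-\int_{\hat x_j}^t\med\left\{\frac{D_j}{\Lambda^2},\ \frac{\nu}{\rho_\nu(s)^2},\ D_j\right\}ds .
\]
Thus $\Gamma_j$ is $\gamma_\nu$ with its slope truncated, and it is piecewise elementary. Let $D=\diag(D_1,\dots,D_m)$. Starting from $y^0=\hat x$, perform $15L\Lambda^2$ steps of the \emph{Picard iteration}
\begin{equation}\label{eq:picard}
(Q+D)y^{i+1}=b+Dy^i+\Gamma(y^i),\qquad i=0,1,\dots,
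\end{equation}
and call the result $x^k$. After the last stage, with $\nu=\mu_{10L}$, set
\begin{equation}\label{eq:J}
\hat J=\{j:\ \rho_\nu(x_j^{10L})>\sqrt\nu\}.
\end{equation}
With $\chi$ the indicator vector of $\hat J$, return the solution of the semi-smooth Newton system
\begin{equation}\label{eq:last}
\left((Q-I)\diag(\chi)+I\right)x=b .
\end{equation}
After a permutation its matrix is block triangular, with a principal submatrix of $Q$ and an identity on the diagonal. So the method is well defined for every input. The following is our main result.

\begin{theorem}\label{th:main}
Let $A\in\R^{m\times m}$ be any nonsingular matrix, let $u$ and $z$ be generated as in Problem~\ref{prob:rt}, and let $0<\delta<1$. In exact arithmetic, with probability at least $1-\delta$, the method \eqref{eq:start}--\eqref{eq:last} returns $u$, and hence $P_K(z)=Au^+$. It solves $150L^{1402}+2$ linear systems, with at most $10L+2$ different matrices, where $L=O(\log(2m/\delta))$.
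\end{theorem}

\begin{proof}
The counts follow from $\Lambda^2=L^{1400}$. By \eqref{eq:prob} we may work on the event $\mathcal G$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
|x_j^k-p_j(\mu_k)|\le r_j(\mu_k)/2,\qquad j=1,\dots,m.
\end{equation}
This holds for $k=0$. At stage $k$, unprimed quantities refer to $\mu=\mu_{k-1}$ and primed ones to $\nu=\mu/2$.

The derivative of $t\mapsto t+\Gamma_j(t)/D_j$ lies in $[0,1-\Lambda^{-2}]$, and the matrix $D^{1/2}(Q+D)^{-1}D^{1/2}$ has norm at most one. Hence \eqref{eq:picard} is a contraction with factor $1-\Lambda^{-2}$ in the norm $\|D^{1/2}\cdot\|$.

We claim that its fixed point is $p'$. Let $t$ lie between $\hat x_j$ and $p_j'$. Then
\[
|t-p_j|\le4H^{49}r_j,\qquad |\gamma_\nu(t)-q_j|\le4H^{49}\mu/r_j .
\]
By monotonicity it suffices to check this at the two endpoints. At $t=p_j'$ it follows from Lemma~\ref{l:local} and Theorem~\ref{th:stab}. At $t=\hat x_j$, the induction hypothesis and Lemma~\ref{l:gamma} give the smaller bounds $r_j/2$ and $3\mu/r_j$. Since $\rho_\nu\le\rho_\mu$ and $\rho_\mu$ is $1$-Lipschitz, we obtain
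\[
\rho_\nu(t)\le5H^{49}r_j,\qquad \frac{\nu}{\rho_\nu(t)}=\rho_\nu(\gamma_\nu(t))\le5H^{49}\frac{\mu}{r_j}.
\]
Also $r_j/4\le\rho_\nu(\hat x_j)\le3r_j/2$. Therefore $\rho_\nu(t)/\rho_\nu(\hat x_j)\in[H^{-50},H^{50}]$, and the truncation in $\Gamma_j$ is inactive between $\hat x_j$ and $p_j'$. Thus $\Gamma(p')=\gamma_\nu(p')$, which proves the claim.

The ratio of any two $D_j$ is at most $\nu^{-2}$. By Lemma~\ref{l:local} and $r_j,r_j'\le1$, we have $|\hat x_j-p_j'|\le5H$. Banach's theorem gives
\[
\|x^k-p'\|\le\nu^{-1}e^{-15L}\cdot5H\sqrt m\le\nu/2,
\]
because $\nu\ge2^{-10L}$ and $20\log2+1/2<15$. As $r_j'\ge\nu$, this proves \eqref{eq:ind}.

Now let $\nu=2^{-10L}$, so that $e^{-3L}/(3H)\ge4\sqrt\nu$. Since $\sin a_j\ge e^{-3L}$, the inequalities \eqref{eq:sin} give $r_j(\nu)\ge4\sqrt\nu$ for $j\in J$ and $r_j(\nu)\le\sqrt\nu/4$ otherwise. By \eqref{eq:ind},
\begin{equation}\label{eq:margin}
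\rho_\nu(x_j^{10L})\ge2\sqrt\nu\quad(j\in J),\qquad
\rho_\nu(x_j^{10L})\le\sqrt\nu/2\quad(j\notin J).
\end{equation}
Hence $\hat J=J$, and $u$ is the solution of \eqref{eq:last}.
\end{proof}

\subsection{Picard's method for linear programs}

Let $B\in\R^{n\times m}$ have full row rank, and let $u$ be drawn as in Problem~\ref{prob:rt}. Put $\beta=Bu^+$, and let $c$ be any vector such that $c-u^-$ lies in the row space of $B$. Consider
\begin{equation}\label{eq:lp}
\text{minimize }\lng c,x\rng\qquad\text{subject to }Bx=\beta,\quad x\ge0 .
\end{equation}
The vectors $u^+$ and $u^-$ are an optimal solution and an optimal dual slack, and almost surely they are strictly complementary. So $J$ and its complement form the optimal partition of \eqref{eq:lp}.

The systems \eqref{eq:start} and \eqref{eq:picard} all have the form $(Q+D)x=b+v$, with $D$ positive and diagonal. For \eqref{eq:lp}, replace each of them by the weighted least squares problem
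\begin{equation}\label{eq:wls}
\text{minimize }\lng c-v,x\rng+\tfrac12\lng x,Dx\rng\qquad\text{subject to }Bx=\beta .
\end{equation}
This is one linear system with the matrix $BD^{-1}B^\top$.

\begin{theorem}\label{th:lp}
Let $B$ be any matrix of full row rank, and let $\beta$ and $c$ be generated as above. In exact arithmetic, with probability at least $1-\delta$, the set \eqref{eq:J} produced by the modified method equals $J$. The method solves $150L^{1402}+1$ problems \eqref{eq:wls}, with at most $10L+1$ different matrices $D$.
\end{theorem}

\begin{proof}
For $i=1,2,\dots$, run the original method with
\[
Q_i=I/i+iB^\top B,\qquad b_i=Q_iu^+-u^-.
\]
The solution of $(Q_i+D)x=b_i+v$ is $u^++(Q_i+D)^{-1}(v-u^--Du^+)$. By the Woodbury formula, $(Q_i+D)^{-1}$ converges to
\[
D^{-1}-D^{-1}B^\top(BD^{-1}B^\top)^{-1}BD^{-1},
\]
locally uniformly in $D$. So this solution converges to that of \eqref{eq:wls}, locally uniformly in $(D,v)$. The other operations are continuous, and their number does not depend on $i$. Hence, for every $u$, the vector $x^{10L}$ converges to its counterpart in the modified method.

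For each $i$, the inequalities \eqref{eq:margin} hold with probability at least $1-\delta$. By Fatou's lemma, with at least this probability they hold for infinitely many $i$. They are closed conditions, so they then hold in the limit.
\end{proof}

If the columns of $B$ indexed by $J$ are linearly independent, one more linear system gives $u^+$.

\section{Comparison with other methods}\label{sec:comp}

\subsection{Theoretical comparison}

Theorem~4 of \cite{BFN} holds for every $z$ and uses a single matrix. Its contraction factor $\|(Q+I)^{-1}(Q-I)\|$ is at least $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$. It therefore gives no bound that is uniform over the cones. Theorem~\ref{th:main} gives such a bound and an exact solution, for the random points of Problem~\ref{prob:rt}.

In the worst case, the factor $\sqrt m$ for interior point methods has been improved, up to logarithms, to the square root of the rank for linear programs \cite{LS} and to $m^{1/3}$ when $Q$ is an M-matrix \cite{Vladu}. The probabilistic bounds of \cite{AJPY,DST,Ye} concern other input distributions, with random matrices, and they contain a factor of at least $\sqrt m$. Smaller iteration counts were anticipated in \cite{MTY} by a heuristic argument. In Theorems~\ref{th:main} and \ref{th:lp}, the matrix and the optimal partition are both arbitrary, and only the magnitudes of the solution are random.

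\subsection{Example}

For the dual of the monotone nonnegative cone, the least eigenvalue of $Q$ is of order $m^{-2}$. The contraction bound of \cite{BFN} then guarantees one further digit only after a number of steps of order $m^2$. Table~1 of that paper reports, at tolerance $10^{-7}$, about $49$ steps on average for $m=100$ and about $88$ for $m=2000$. These experiments are instances of Problem~\ref{prob:rt} with $M=10^6$. Theorem~\ref{th:main} does not analyse the iteration used there. It shows that, with periodic smoothing, polylogarithmic growth in $m$ is attainable on these test problems for this cone and for every other simplicial cone.

\section{Conclusions}\label{sec:conc}

We have shown that random test problems for projection onto an arbitrary simplicial cone can be solved exactly, with high probability, by polylogarithmically many linear systems, provided that the range $M$ of the solution is known. The same holds for the optimal partition of the corresponding linear programs. We did not optimize the exponents, and the parameters in the proof are not meant for computation. It remains to determine the true exponent and to test the smoothing numerically with moderate values of $\Lambda$. Lemma~\ref{l:odd} relies on the symmetry of the magnitudes about $M/2$, and we do not know whether a similar bound holds when $u$ is Gaussian. We also do not know whether it holds for a damped semi-smooth Newton method without smoothing.

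\end{document}
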